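# Trading Cardinality for Experiments in Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard interventions can reveal a causal edge even when other pathways cancel its effect. Mazaheri, Zhang, and Uhler (2026) proved that, under intervention immediacy faithfulness, a DAG on $n$ variables with local connectivity at most $\kappa$ can be learned from $O(n^2)$ interventions on at most $k>\kappa$ variables each. That bound does not improve as $k$ grows. In this paper, we give a deterministic algorithm that uses
$$O\!\Big(n+\frac{n^2\kappa}{k}+n\kappa\min\Big\{\kappa,\log\frac{2k}{\kappa}\Big\}\Big)$$
interventions, under a strictly weaker faithfulness assumption and with latent confounders allowed. We also prove that $\Omega(n+n^2\kappa/k)$ interventions are necessary, even for randomized procedures that see exact joint distributions. The bounds match up to a constant when $k\le n/\log n$ or $\kappa$ is bounded, and up to $O(\log n)$ always. In particular, graphs of bounded connectivity take $\Theta(n)$ unrestricted interventions. Finally, we show that the $k$-robust transitive closure is exactly what interventions of cardinality $k$ can be guaranteed to identify.

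## 1 INTRODUCTION

**Causal Discovery.** A structural causal model (SCM) generates each variable from its parents in a directed acyclic graph (DAG), and causal discovery seeks to recover that graph (Pearl, 2009). Constraint-based methods delete an edge when its endpoints can be made conditionally independent (Spirtes et al., 2000). This step relies on conditional independence (CI) faithfulness, which fails when parallel pathways offset one another.

**Faithfulness.** Mazaheri, Zhang, and Uhler (2026) proposed *intervention immediacy (II) faithfulness* as a replacement. It requires a child to respond to an intervention on its parent only when the edge between them is the sole remaining path. Their $k$-RIC algorithm tests an edge by knocking out a vertex cut that blocks every other path, and then intervening on the candidate parent.

**Interventions.** Testing edges one at a time costs $O(n^2)$ experiments, however many variables can be knocked out together. If cuts have size $\kappa$ and an experiment has room for $k$ targets, one would like to test $k/\kappa$ edges at once. The difficulty is that the right cut for one edge depends on other edges that are still unknown.

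**Example 1.** Suppose that $A\to B\to C$, and that $B$ and $C$ both regulate genes $D_1,\dots,D_m$. We knock out $B$ and then $A$. If nothing responds to the second knockout, all the edges $A\to D_j$ are ruled out together. If an undiscovered edge $A\to C$ exists, none of them is settled. A response in $D_j$ could have passed through $C$, and a lack of response could be a cancellation.

The experiment is still useful in the second case, because finding $A\to C$ enlarges the minimum cut of every $D_j$. A cut of size at most $\kappa$ can grow only $\kappa$ times.

### 1.1 Contributions

In this paper, we show how to choose experiments so that, whatever the outcome, many edges are settled or many cuts grow. Together with a lower bound, this gives the following numbers of interventions for $1\le\kappa<k$.

| Regime | Mazaheri et al. (2026) | This paper |
|---|---|---|
| $k\le n/\log n$ | $O(n^2)$ | $\Theta(n^2\kappa/k)$ |
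| $\kappa$ bounded, any $k$ | $O(n^2)$ | $\Theta(n^2/k)$ |
| $k=n$ | $O(n^2)$ | $O(n\kappa\min\{\kappa,\log n\})$ and $\Omega(n\kappa)$ |

Our bound never exceeds $O(n^2)$, and it is $o(n^2)$ whenever $\kappa=o(k)$. The algorithm can also be run with $k$ as its only parameter, in which case its cost adapts to the cuts of the unknown graph. It needs faithfulness only for interventions that are added one variable at a time, and it does not need causal sufficiency.

### 1.2 Overview

Section 3 states our assumption and shows how to read several edge tests from one change set. Section 4 presents the algorithm and the main result (Theorem 2), and then characterizes the equivalence classes that remain when $k$ is too small (Theorem 3).

Section 5 gives two lower bounds. Theorem 4 shows that the terms $n$ and $n^2\kappa/k$ are unavoidable for every procedure. Theorem 5 shows that, when $n$ is large relative to $\kappa$, the last term is also unavoidable for deterministic algorithms that use the same kind of test as ours and $k$-RIC.

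### 1.3 Related Works

**Intervention-Only Discovery.** The closest work is Mazaheri et al. (2026), whose $O(n^2)$ bound is, to our knowledge, the best available under II faithfulness. We take from them the model, the first step of the algorithm, the use of vertex cuts, and the robust transitive closure. Earlier, Bello and Honorio (2018) learned a transitive reduction and then the remaining edges with $O(n^2)$ interventions. They assumed faithfulness, and observed that tests of this kind tolerate latent confounders.

**Experimental Design.** Under CI faithfulness and causal sufficiency, $O(\log n)$ large interventions identify any DAG (Eberhardt et al., 2005). Shanmugam et al. (2015) and Mokhtarian et al. (2023) study experiments of bounded size, and Kocaoglu et al. (2017) and Addanki et al. (2020) allow latent variables. These guarantees rely on faithful independence tests. Hou et al. (2026) recover ancestral graphs from single-target interventions by conditional testing. Hyttinen et al. (2012) avoid faithfulness by assuming linearity. Theorem 4 shows that under II faithfulness alone, $\Omega(n)$ experiments are needed even when $\kappa=0$.

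**Limited Cardinality.** Eberhardt (2013) discusses structures that small experiments cannot distinguish. Mazaheri et al. (2026) describe the $k$-robust transitive closure as an equivalence class. They prove that it can be recovered and illustrate indistinguishability for $k=1$. Theorem 3 proves indistinguishability for every graph and every $k$.

**Cuts and Graph Reconstruction.** The minimum cut closest to a sink goes back to Ford and Fulkerson (1962). The fact that a new source beyond this cut raises the cut value underlies work on important separators (Marx, 2006) and fault-tolerant reachability (Baswana et al., 2016). Parts (a)–(c) of Lemma 2 are versions of these standard facts. Harviainen and Parviainen (2025) use coloring, doubling, and pairwise connectivity to reconstruct undirected graphs from a different oracle. Our lower bounds use a counting lemma of Bondy (1972). The main new ingredients here are the batch selection in Lemma 5 and the lower-bound constructions.

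## 2 Preliminaries

### 2.1 Notation

The true DAG $\mathcal G$ has vertex set $V$ with $|V|=n$, and vertex $v$ carries the variable $X_v$. Lowercase letters denote vertices and capital letters denote sets. We write $\mathrm{PA}$ and $\mathrm{DE}$ for parents and descendants, and $\mathcal G-B$ for the graph with the vertices of $B$ deleted. Paths are directed, every vertex reaches itself, and $\log$ has base 2.

The *detour connectivity* $d_{ij}$ of distinct vertices $i,j$ is the least size of a set $Z\subseteq V\setminus\{i,j\}$ that meets every path of length at least two from $i$ to $j$. The maximum local connectivity $\kappa_{\max}$ is the largest $d_{ij}$ over pairs for which $i\to j$ is not an edge. For $r\ge1$, the *$r$-robust transitive closure* $\mathcal G^{(r)}$ adds to $\mathcal G$ every edge $i\to j$ with $d_{ij}\ge r$. Thus $\mathcal G^{(r)}=\mathcal G$ exactly when $r>\kappa_{\max}$.

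**Lemma 1.** *Let $\mathcal G\subseteq\mathcal H\subseteq\mathcal G^{(r)}$. If $|Z|<r$, then $\mathcal G-Z$ and $\mathcal H-Z$ have the same reachability relation. Consequently $\mathcal H^{(r)}=\mathcal G^{(r)}$.*

*Proof.* An edge $a\to b$ of $\mathcal H-Z$ that is not in $\mathcal G$ has $d_{ab}\ge r>|Z|$, so it can be replaced by a path in $\mathcal G-Z$. For the second claim, $i\to j$ is in $\mathcal G^{(r)}$ exactly when $i$ reaches $j$ after any deletion of fewer than $r$ other vertices. ∎

### 2.2 Interventions

Each variable has one fixed hard intervention, which replaces its structural equation by an exogenous draw. Applying it to every member of $S$ gives the distribution $P_{I(S)}$ and counts as one intervention of cardinality $|S|$. For disjoint $A$ and $B$, the *conditional change set* is
$$\mathrm{CHG}(A\mid B)=\{v: X_v\text{ has different marginals under }P_{I(A\cup B)}\text{ and }P_{I(B)}\}.$$
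As in Mazaheri et al. (2026), change sets are observed exactly. We call $\mathrm{CHG}(i\mid B):=\mathrm{CHG}(\{i\}\mid B)$ a *probe* of $i$. A probe costs at most two interventions, of cardinality at most $|B|+1$.

Every acyclic SCM satisfies *intervention locality*:
$$\mathrm{CHG}(i\mid B)\subseteq\{i\}\cup\mathrm{DE}_{\mathcal G-B}(i).$$
Indeed, any other variable is the same function of the exogenous terms in both experiments. This remains true when the noise terms are dependent, so our upper bounds allow latent confounding. In that case $\mathcal G$ is the directed part of the causal graph.

### 2.3 II Faithfulness

A vertex $c$ is a *most immediate child (MIC)* of $a$ given $B$ if the edge $a\to c$ is the only path from $a$ to $c$ in $\mathcal G-B$. A model is *II faithful* if, for all disjoint $A,B$ and all $a\in A$, every MIC of $a$ given $B$ lies in $\mathrm{CHG}(A\mid B)$.

**Theorem 1** (Mazaheri et al., 2026). *For a causally sufficient, II faithful model, $O(n^2)$ interventions of cardinality at most $k$ recover $\mathcal G$ up to its $k$-robust transitive closure. They recover $\mathcal G$ itself if $k>\kappa_{\max}$.*

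We quote this result for comparison only.

## 3 Assumptions and Framework

**Definition 1** (Single-Node II Faithfulness). A model is *single-node II faithful* if, for all $B$ and $i\notin B$, every MIC of $i$ given $B$ lies in $\mathrm{CHG}(i\mid B)$.

This is strictly weaker than II faithfulness. Let $X_3=X_1-X_2+N$, with $X_1,X_2,N$ independent standard Gaussians, and let each intervention draw from $\mathcal N(1,1)$. Definition 1 holds, but $I(\{1,2\})$ leaves the marginal of $X_3$ unchanged. We assume Definition 1 throughout Sections 3 and 4.

We will learn the children of one vertex $i$ at a time. Label the vertices $1,\dots,n$ in a topological order of $\mathcal G$, to which "first" and "earlier" will refer. Suppose that on $V_{>i}=\{i+1,\dots,n\}$ we know a graph $\mathcal H$ that lies between the restrictions of $\mathcal G$ and $\mathcal G^{(\kappa+1)}$.

Each vertex of $V_{>i}$ is *accepted* (known to be a child of $i$), *rejected* (known not to be), or *unresolved*. Let $K$ be the accepted set. For $A\subseteq V_{>i}$, let $\partial A=\mathrm{PA}_{\mathcal H}(A)\setminus A$.

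**Definition 2** (Region, Cut, and Rank). For $j\in V_{>i}\setminus K$, a set $A$ is *feasible* if $j\in A\subseteq V_{>i}\setminus K$. The *rank* $\rho_j$ is the minimum of $|\partial A|$ over feasible sets. The *region* $A_j$ is the smallest minimizer, and the *cut* is $Z_j=\partial A_j$.

In other words, $Z_j$ is the minimum vertex cut from $K$ to $j$ that lies closest to $j$, where vertices of $K$ may be cut. One maximum-flow computation finds it.

**Lemma 2.** *Let $j\in V_{>i}\setminus K$.*

- *(a) The region $A_j$ is contained in every minimizer. Every vertex of $A_j\cup Z_j$ other than $j$ is earlier than $j$.*
- *(b) If $c\in A_j$, then $A_c\subseteq A_j$ and $\rho_c\le\rho_j$.*
- *(c) Accepting other vertices never lowers $\rho_j$. Accepting a vertex of $A_j\setminus\{j\}$ raises it.*
- *(d) If $d_{ij}\le\kappa$, then $\rho_j\le d_{ij}$.*

The proof uses the submodularity of $|\partial A|$ and is deferred to Appendix A.1. The next lemma identifies the part of a change set that cancellation cannot affect.

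**Lemma 3.** *Let $A,B\subseteq V_{>i}$ with $\partial A\subseteq B$. If $A\setminus B$ contains no child of $i$, then $\mathrm{CHG}(i\mid B)\cap A$ is empty. Otherwise, the first child of $i$ in $A\setminus B$ is the first vertex of $\mathrm{CHG}(i\mid B)\cap A$.*

*Proof.* Take a path in $\mathcal G-B$ from $i$ to a vertex of $A$. All its edges except the first are in $\mathcal H$, and it avoids $\partial A$. Tracing it backward shows that all its vertices after $i$ are in $A\setminus B$. By locality, each vertex of $\mathrm{CHG}(i\mid B)\cap A$ therefore equals or follows a child of $i$ in $A\setminus B$.

Let $c$ be the first such child, if one exists. A second path from $i$ to $c$ in $\mathcal G-B$ would begin with an earlier one. So $c$ is a MIC of $i$ given $B$, and it belongs to the change set. ∎

**Definition 3** (Batch). A *batch* is a pair $(T,B)$ of disjoint subsets of $V_{>i}$ such that $|B|<k$ and every $j\in T$ is unresolved with $Z_j\subseteq B$. To *run* it, observe $C=\mathrm{CHG}(i\mid B)$. For each $j\in T$, reject $j$ if $C\cap A_j=\emptyset$, and otherwise accept the first vertex of $C\cap A_j$. The regions used are those at the time the batch was chosen.

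By Lemma 3, all these decisions are correct. Moreover, each target $j\in T$ makes progress:

- **(P1)** Either $j$ is resolved, or a vertex of $A_j\setminus\{j\}$ is accepted.
- **(P2)** If $j$ is the only unresolved vertex of $A_j\setminus B$, then $j$ is resolved.

For (P2), note that $A_j$ avoids $K$, so every child of $i$ in $A_j$ is unresolved.

## 4 Algorithm

The $k$-Batched Cuts ($k$-BC) algorithm takes a cardinality budget $k$ and a connectivity cap $\kappa<k$. If no bound on the connectivity is known, we set $\kappa=k-1$.

Step 1 finds a topological order. Step 2 visits the vertices in reverse order and learns their children in stages. In the stage with threshold $h$, the *active set* is
$$U=\{j\text{ unresolved}:\rho_j\le h\}.$$
The thresholds are the powers of two $1,2,4,\dots$ below $\kappa$, followed by $\kappa$ itself. There are no stages if $\kappa=0$.

---

**Algorithm 1: $k$-Batched Cuts ($k$-BC)**

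**Require:** a probe oracle on $V$, and integers $0\le\kappa<k\le n$.

1. Observe $\mathrm{CHG}(v\mid\emptyset)$ for every $v$. Label the vertices so that each $v$ precedes the other members of its change set. Let $\widehat{\mathcal G}$ have no edges.
2. For $i=n-1,\dots,1$:
   - (a) Let $\mathcal H$ be the restriction of $\widehat{\mathcal G}$ to $V_{>i}$. Mark all of $V_{>i}$ unresolved and run the batch $(V_{>i},\emptyset)$.
   - (b) For each threshold $h$ in increasing order, repeat the following while $U\ne\emptyset$. If $|U|<k$ and $h\le\log(2k/h)$, perform a sweep (Section 4.1). Otherwise, run the batch of Lemma 5.
   - (c) Add $i\to j$ to $\widehat{\mathcal G}$ for every $j\in V_{>i}$ that was not rejected.
3. Return $\widehat{\mathcal G}$.

---

Step 1 and its guarantee are due to Mazaheri et al. (2026). We include a short proof under Definition 1.

**Lemma 4.** *The labeling in step 1 exists, and any such labeling is a topological order of $\mathcal G$.*

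*Proof.* By locality, every topological order of $\mathcal G$ meets the requirement. Conversely, let $a\to b$ be an edge, and take a longest path from $a$ to $b$. Each later vertex on it is a MIC of its predecessor given $\emptyset$, since otherwise the path could be lengthened. Hence the labeling puts $a$ before $b$. ∎

In step 2(a) we have $K=\emptyset$, so all cuts are empty and $(V_{>i},\emptyset)$ is a batch. By (P1) and Lemma 2(c), every vertex that remains unresolved afterward has rank at least 1.

### 4.1 Choosing Batches

We measure the work remaining in a stage by
$$\Phi=\sum_{j\in U}(2h-\rho_j),\qquad\text{so that}\qquad h|U|\le\Phi\le2h|U|.$$
Ranks never fall, so $U$ only shrinks during a stage. Resolving an active vertex lowers $\Phi$ by at least $h$, and raising its rank lowers $\Phi$ by at least 1.

**Lemma 5.** *If $U\ne\emptyset$, one can find in polynomial time a batch that, whatever its outcome, lowers $\Phi$ by at least*
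$$\max\Big\{h,\ \frac{\min\{k,|U|\}}{16}\Big\}.$$

The intuition is that each target uses about $h$ units of cardinality, so it should return $h$ units of potential. Suppose a target lies in the regions of $h$ active vertices. If it is masked as in Example 1, the newly found child raises all $h$ ranks. If there are few such targets, then most regions have few unresolved vertices outside one small set. We knock these vertices out too, so that masking cannot occur. The proof is deferred to Appendix A.2.

For small $h$ it is faster to finish a stage by *sweeps*. In a sweep, we color $U$ in increasing order with $h+1$ colors, giving $j$ a color that does not appear on $Z_j\cap U$. We split each color class into as few sets $T$ of size at most $\lfloor(k-1)/h\rfloor$ as possible. Each pair $(T,\bigcup_{j\in T}Z_j)$ is then a batch. We run them all, using the regions from the start of the sweep. The decisions remain correct because Lemma 3 does not depend on $K$.

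**Lemma 6.** *A stage with threshold $h$ that starts with $u_0$ active vertices uses*
$$O\big(hu_0/k+h\min\{h,\log(2k/h)\}\big)$$
*probes. It uses none if $u_0=0$.*

The potential falls by $\Omega(k)$ per probe until fewer than $k$ vertices are active. After that, either it falls geometrically or $h$ sweeps finish the stage. The proof is deferred to Appendix A.3.

### 4.2 Restricted and Unrestricted Cardinality

**Theorem 2.** *Assume single-node II faithfulness, with latent confounding allowed, and let $0\le\kappa<k\le n$. The $k$-BC algorithm is deterministic, runs in polynomial time, and uses interventions of cardinality at most $k$. Its output satisfies*
$$\mathcal G\subseteq\widehat{\mathcal G}\subseteq\mathcal G^{(\kappa+1)},$$
*so $\widehat{\mathcal G}=\mathcal G$ whenever $\kappa_{\max}\le\kappa$. The number of interventions is*
$$O\!\Big(n+\frac{n^2\kappa}{k}+n\kappa\min\Big\{\kappa,\log\frac{2k}{\kappa}\Big\}\Big).\tag{1}$$
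*More precisely, put $e_{ij}=\min\{d_{ij},\kappa\}$, and let $d$ be any integer with $\max_{i\ne j}e_{ij}\le d\le\kappa$. Then the number is*
$$O\!\Big(n+\frac1k\sum_{i\ne j}e_{ij}+nd\min\Big\{d,\log\frac{2k}{d}\Big\}\Big).\tag{2}$$
*The constants are absolute. The last term is read as zero when $\kappa=0$ in (1) or $d=0$ in (2).*

*Proof.* We prove the inclusions by downward induction on $i$. The inductive hypothesis is the condition on $\mathcal H$ assumed in Section 3. No true child of $i$ is rejected, and every accepted vertex is a true child. A vertex $j$ that is still unresolved in step 2(c) has $\rho_j>\kappa$. By Lemma 2(d), $d_{ij}>\kappa$, so $i\to j$ is in $\mathcal G^{(\kappa+1)}$. This completes the induction. The cardinality bound holds because every batch has $|B|<k$.

To count probes, fix $i$. When the stage with threshold $h$ begins, every active $j$ has $h/2<\rho_j\le h\le\kappa$. Lemma 2(d) then gives $e_{ij}\ge\rho_j>h/2$. So $j$ is active only in stages with $h<2e_{ij}$.

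Any initial segment of the thresholds sums to at most three times its largest member. The first terms in Lemma 6 therefore total $O(\sum_je_{ij}/k)$.

Only thresholds $h<2d$ contribute to the second terms. Over these thresholds, $\sum h^2=O(d^2)$ and
$$\sum h\log\frac{2k}{h}=\log\frac{2k}{d}\sum h+\sum h\log\frac dh=O\Big(d\log\frac{2k}{d}\Big).$$
Here we used that the thresholds below $d$ are distinct powers of two.

Summing over $i$ and adding step 1 gives (2), and taking $d=\kappa$ gives (1). Each probe requires at most $n$ maximum-flow computations and a polynomial-time selection. ∎

Since $\kappa<k$ and $\kappa\log(2k/\kappa)\le2k$, the bound (1) is always $O(n^2)$. The choice $\kappa=k-1$ therefore implies Theorem 1. The algorithm is not told $d$, so (2) gives savings even with this choice. With unrestricted cardinality ($k=n$), the bound (1) becomes $O(n+n\kappa\min\{\kappa,\log(2n/\kappa)\})$.

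### 4.3 Partial Identification

When $k\le\kappa_{\max}$, Theorem 2 with $\kappa=k-1$ still determines $\mathcal G^{(k)}$, by Lemma 1. No method can guarantee more, even from joint distributions.

**Theorem 3.** *Let $1\le k\le n$. Two DAGs on $V$ have the same $k$-robust transitive closure if and only if they carry II faithful SCMs whose joint distributions agree under every intervention of cardinality at most $k$.*

The proof uses a model in which each variable records which knockouts reach it. It is deferred to Appendix A.4.

## 5 Lower Bounds

Both lower bounds hold under the stronger hypotheses of Theorem 1. Let $\mathcal M(n,\kappa)$ be the class of causally sufficient, II faithful SCMs on $n$ variables with $\kappa_{\max}\le\kappa$.

**Theorem 4.** *Let $n\ge4$ and $0\le\kappa<k\le n$. Consider an adaptive, randomized procedure that requests interventions of cardinality at most $k$ and receives their exact joint distributions. Suppose it outputs $\mathcal G$ with probability at least $2/3$ on every model in $\mathcal M(n,\kappa)$. Then, on some such model, its expected number of interventions is at least*
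$$\max\Big\{\frac{n-1}{3},\ \frac{n^2\kappa}{192\,k}\Big\}.$$

The hard graph has $\Omega(n)$ vertices whose parents can be examined only after $\Omega(\kappa)$ knockouts. One experiment exposes $O(k/\kappa)$ of these vertices, and each must be exposed $\Omega(n)$ times. The proof is deferred to Appendix A.5. There we also show that, for procedures that see only change sets, the bound already holds for linear Gaussian models.

The last term of (1) matters only when $k$ is close to $n$. It cannot be removed for algorithms that, like $k$-RIC and $k$-BC, are deterministic and see the data only through probes.

**Theorem 5.** *Let $\kappa\ge1$, $t=\lceil\kappa/2\rceil$, and $n\ge4(t+1)^{t(t^2+1)}$. Suppose a deterministic algorithm sees only probes and outputs $\mathcal G$ on every model in $\mathcal M(n,\kappa)$. Then it uses at least $n\kappa^2/8$ interventions on some such model, even with unrestricted cardinality.*

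The hard graph has $t$ levels. An adversary can stall each level $t$ times while masking all deeper levels. The proof is deferred to Appendix A.6.

For this class of algorithms and this range of $n$, Theorems 2, 4, and 5 together give the exact order
$$\Theta\big(n^2\kappa/k+n\kappa^2\big)\qquad\text{for all }\kappa<k\le n.$$

## 6 Discussion

The cardinality of an intervention plays two roles under II faithfulness. Up to $\kappa_{\max}+1$, it determines which graphs can be distinguished. Beyond that point, it reduces the worst-case number of experiments in proportion to $1/k$, at least until $k$ reaches $n/\log n$. The quadratic bound of Mazaheri et al. (2026) is thus optimal when $k=O(\kappa)$ and can be improved when $\kappa=o(k)$.

**Limitations.** For arbitrary procedures with $k>n/\log n$, our bounds can differ by a factor of order $\min\{\kappa,\log n\}$. Theorem 5 closes this gap only for deterministic, probe-based algorithms and very large $n$. The lower bounds are worst-case statements, and parametric assumptions can permit fewer experiments. With latent confounders we recover only the directed edges. Finally, we assume exact change sets, and we give no finite-sample or empirical analysis.

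## A Deferred Proofs

### A.1 Proof of Lemma 2

The function $|\partial A|=|A\cup\mathrm{PA}_{\mathcal H}(A)|-|A|$ is a coverage function minus a modular function. Hence
$$|\partial(A\cap A')|+|\partial(A\cup A')|\le|\partial A|+|\partial A'|.\tag{3}$$

**(a)** The feasible sets for $j$ are closed under union and intersection. By (3), so are the minimizers. Their intersection is therefore the unique smallest minimizer $A_j$.

Let $A'$ consist of the vertices that reach $j$ by a path of $\mathcal H$ inside $A_j$. A parent of a vertex of $A'$ lies in $A'$ or in $\partial A_j$. So $\partial A'\subseteq\partial A_j$, and minimality gives $A'=A_j$. Thus every vertex of $A_j\cup Z_j$ reaches $j$ in $\mathcal H$, whose edges respect the order.

**(b)** The set $A_j$ is feasible for $c$, so $\rho_c\le\rho_j$. The set $A_c\cup A_j$ is feasible for $j$, so (3) gives $|\partial(A_c\cap A_j)|\le\rho_c$. Hence $A_c\cap A_j$ is a minimizer for $c$, and it contains $A_c$ by (a).

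**(c)** Enlarging $K$ only removes feasible sets. If the enlarged $K$ meets $A_j$, then by (a) it removes all the old minimizers.

**(d)** Let $Z$ attain $d_{ij}\le\kappa$, and let $A$ be the set of vertices that reach $j$ in $\mathcal H-Z$. Then $\partial A\subseteq Z$. Suppose some $c\in K$ lies in $A$. By Lemma 1 applied to $\mathcal G\cup\mathcal H$, the vertex $c$ reaches $j$ in $\mathcal G-Z$. Prepending the edge $i\to c$ gives a path of length at least two that avoids $Z$, a contradiction. So $A$ is feasible and $\rho_j\le|Z|$. ∎

### A.2 Proof of Lemma 5

By Lemma 2(b), every unresolved vertex in the region of an active vertex is itself active. Put
$$p=\Big\lfloor\frac{\min\{k,|U|\}}{8h}\Big\rfloor.$$
It suffices to lower $\Phi$ by $h\max\{1,p\}$, because $\max\{1,\lfloor x\rfloor\}\ge x/2$.

Suppose first that $p=0$. Let $j$ be the first active vertex, and take the batch $(\{j\},Z_j)$, for which $|Z_j|\le h<k$. By Lemma 2(a), $j$ is the only unresolved vertex of $A_j$. So (P2) applies, and $\Phi$ falls by at least $h$.

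Now let $p\ge1$. For $c\in U$, define
$$\mathrm{Up}(c)=\{j\in U:c\in A_j\},$$
which contains $c$. Start with $T=W=\emptyset$ and scan $U$ in decreasing order, stopping if $|T|=p$. If the current vertex $j$ satisfies $j\notin W$ and $|\mathrm{Up}(j)\setminus W|\ge h$, do the following:

1. Choose $D_j\subseteq\mathrm{Up}(j)\setminus W$ with $j\in D_j$ and $|D_j|=h$.
2. Add $j$ to $T$, and add $D_j\cup Z_j$ to $W$.

The sets $D_j$ are disjoint, and $|W|\le2hp$.

**Case 1: the scan ends with $|T|=p$.** Let $B=\bigcup_{j\in T}Z_j$, so that $|B|\le hp<k$. A target is outside the cuts of previously chosen targets, because it was outside $W$. It is outside its own cut and those of subsequently chosen targets by Lemma 2(a), because the scan is decreasing. Hence $(T,B)$ is a batch.

Fix $j\in T$. If $j$ is resolved, its term in $\Phi$ disappears, a decrease of at least $h$. Otherwise, by (P1), some $c\in A_j\setminus\{j\}$ is accepted. For every $j'\in D_j$, Lemma 2(a,b) gives $c\in A_j\subseteq A_{j'}$ and $c<j\le j'$. By Lemma 2(c), each such $j'$ is resolved or gains rank.

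In both situations, the terms indexed by $D_j$ fall by at least $h$ in total. Since the sets $D_j$ are disjoint, $\Phi$ falls by at least $hp$.

**Case 2: the scan ends with $|T|<p$.** Let $L=U\setminus W$, so that $|L|\ge8hp-2hp=6hp$. Each $c\in L$ was scanned and not chosen. Since $W$ only grows, $|\mathrm{Up}(c)\cap L|<h$. Double counting gives
$$\sum_{j\in L}|A_j\cap L|=\sum_{c\in L}|\mathrm{Up}(c)\cap L|<h|L|.$$
Call $j\in L$ *light* if $|A_j\cap L|\le2h$. At least $|L|/2\ge3hp$ vertices are light. For a light $j$, the set $Y_j=Z_j\cup(A_j\cap L)$ contains $j$ and has at most $3h$ elements.

Scan the light vertices in decreasing order, choosing $j$ whenever it lies in no previously chosen $Y_{j'}$. Each choice excludes at most $3h$ light vertices, including itself. We can therefore choose a set $T'$ of $p$ vertices. Put
$$B'=W\cup\bigcup_{j\in T'}(Y_j\setminus\{j\}),$$
so that $|B'|\le5hp<k$.

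A vertex of $T'$ is outside $W$ and outside the previously chosen sets $Y_{j'}$. By Lemma 2(a), it is also outside the subsequently chosen ones. Thus $(T',B')$ is a batch.

For $j\in T'$, every unresolved vertex of $A_j$ lies in $U\subseteq W\cup L$. It therefore equals $j$ or lies in $B'$. By (P2), all $p$ targets are resolved, and $\Phi$ falls by at least $hp$. ∎

### A.3 Proof of Lemma 6

Initially $\Phi\le2hu_0$. While $|U|\ge k$, each probe lowers $\Phi$ by at least $k/16$, so there are at most $32hu_0/k$ such probes. It remains to count the probes made once $|U|<k$.

**Case 1: $h\le\log(2k/h)$.** The algorithm sweeps. Since $\lfloor(k-1)/h\rfloor\ge(k-1)/(2h)$, a sweep uses at most
$$(h+1)+\frac{2h|U|}{k-1}\le3h+1$$
probes. By (P1) and Lemma 2(c), it resolves each active vertex or raises its rank. Active ranks lie between 1 and $h$, so $h$ sweeps empty $U$. The cost is $O(h^2)$.

**Case 2: $h>\log(2k/h)$.** Now $\Phi\le2hk$, and each probe lowers $\Phi$ by at least $|U|/16\ge\Phi/(32h)$. After $\lceil32h\ln(k/h)\rceil$ probes we have $\Phi\le2h^2$. Each further probe lowers $\Phi$ by at least $h$, so at most $2h$ remain. The cost is $O(h\log(2k/h))$. ∎

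### A.4 Proof of Theorem 3

**($\Leftarrow$)** Run $k$-BC with $\kappa=k-1$ on both models. It receives the same answers and returns the same graph $\widehat{\mathcal G}$. By Theorem 2 and Lemma 1, both closures equal $\widehat{\mathcal G}^{(k)}$.

**($\Rightarrow$)** Define the *reachability model* of a DAG $\mathcal G$ as follows. Each variable takes as its value either a subset of $V$ or the symbol $\bot$. An intervention assigns $\bot$. The structural equations are
$$X_v=\{a\in\mathrm{PA}(v):X_a=\bot\}\ \cup\bigcup_{a\in\mathrm{PA}(v),\ X_a\ne\bot}X_a.$$
By induction along a topological order, under $I(S)$ every $v\notin S$ has
$$X_v=\{s\in S:s\text{ reaches }v\text{ in }\mathcal G-(S\setminus\{s\})\}.\tag{4}$$

To check II faithfulness, let $A,B$ be disjoint and let $c\notin B$ be a child of some $a\in A$. If $c\in A$, adding $I(A)$ changes $X_c$ from a set to $\bot$. Otherwise, $a\in X_c$ under $I(A\cup B)$ but not under $I(B)$.

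If $|S|\le k$, then (4) depends only on reachability after fewer than $k$ deletions. By Lemma 1, this is determined by $\mathcal G^{(k)}$. So two DAGs with the same closure have reachability models that agree under every such $I(S)$. ∎

### A.5 Proof of Theorem 4

We use the following form of a result of Bondy (1972).

**Lemma 7.** *In a family of $s\ge1$ distinct sets, there are at most $s-1$ elements $x$ for which two members differ in exactly $x$.*

*Proof.* For each such $x$, join one witnessing pair by an edge labeled $x$. Along a cycle, every label would have to occur an even number of times. The labels are distinct, so the graph is a forest. ∎

**The graphs.** Fix integers $0\le q\le\kappa$ and $g\ge1$ with $g(q+1)<n$. Take $g$ disjoint *blocks*, each a complete DAG on $q+1$ vertices. Call the other $m=n-g(q+1)$ vertices *roots*, and add an edge from every root to every block vertex. The resulting graph $\mathcal G_0$ is transitively closed, so it has $\kappa_{\max}=0$. Write $\mathrm{PA}_0$ for its parent sets.

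For a block vertex $j$, let $\ell_j\le q$ be the number of earlier vertices in its block. For a root $x$, let $\mathcal G_{xj}$ be $\mathcal G_0$ without the edge $x\to j$. Its only non-adjacent pair joined by a path is $(x,j)$, so it has $\kappa_{\max}=\ell_j\le\kappa$.

A set $S$ *exposes* $j$ if it omits $j$ and contains the $\ell_j$ earlier vertices of its block.

**The models.** An intervention assigns the value 0. For each $v$, fix a bijection $\pi_v$ from the subsets of $\mathrm{PA}_0(v)$ to $\{1,\dots,2^{|\mathrm{PA}_0(v)|}\}$. The model $M_0$ on $\mathcal G_0$ has equations
$$X_v=\pi_v(\{a\in\mathrm{PA}_0(v):X_a=0\}).$$
Under $I(S)$, each $v\notin S$ takes the value $\pi_v(S\cap\mathrm{PA}_0(v))$.

The model $M_{xj}$ on $\mathcal G_{xj}$ differs only in the equation for $j$, which no longer reads $X_x$. Instead, $j$ finds the first earlier vertex $c$ of its block with $X_c\ne0$. It includes $x$ in the argument of $\pi_j$ exactly when such a $c$ exists and $x\in\pi_c^{-1}(X_c)$. Under $I(S)$, all arguments are then the same as in $M_0$, except that $x$ is dropped from the argument of $\pi_j$ when $S$ exposes $j$.

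In all these models, the value of a variable determines whether it is intervened on and, if it is not, which of its parents are. They are therefore II faithful and belong to $\mathcal M(n,\kappa)$.

**Indistinguishability.** Choose the bijections independently and uniformly at random. A run of the procedure has an *$(x,j)$-collision* if it requests two sets that expose $j$ and whose root parts differ in exactly $x$.

Fix the procedure's random seed and a complete transcript with no $(x,j)$-collision. Dropping $x$ as above merges two distinct arguments of $\pi_j$ only at such a collision. So, for each $v$, the arguments at which $\pi_v$ is evaluated have the same pattern of equalities in $M_0$ and $M_{xj}$. The joint law of the values of a uniform bijection depends only on this pattern. Hence the transcript has the same probability under both models.

Summing over transcripts and averaging over seeds gives
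$$\tfrac23\le\Pr_{M_0}[\text{output }\mathcal G_0]\le\Pr_{M_0}[(x,j)\text{-collision}]+\Pr_{M_{xj}}[\text{output }\mathcal G_0].$$
The last probability is at most $1/3$. So, for every pair $(x,j)$, a collision has probability at least $1/3$ under $M_0$.

**Counting.** Let $s_j$ be the number of requested sets that expose $j$. By Lemma 7, applied to their distinct root parts, at most $s_j$ roots have a collision with $j$. Thus $\mathbb E[s_j]\ge m/3$ under $M_0$. Taking $q=0$ and $g=1$ gives the bound $(n-1)/3$.

For $\kappa\ge1$, take
$$q=\min\{\kappa,\lfloor n/2\rfloor-1\},\qquad g=\Big\lfloor\frac{n}{2(q+1)}\Big\rfloor.$$
Then $q\ge\kappa/4$, $g(q+1)\ge n/4$, and $m\ge n/2$. A set exposes at most one vertex in each block, and if it exposes $j$, it contains at least $\ell_j$ vertices of that block. If $Q$ is the number of requests, it follows that $kQ\ge\sum_j\ell_js_j$. Therefore
$$k\,\mathbb E[Q]\ge\frac m3\cdot\frac{gq(q+1)}{2}\ge\frac{n^2q}{48}\ge\frac{n^2\kappa}{192}.$$
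Each bound holds on average over the bijections, and hence for some fixed choice of them. ∎

**Linear Gaussian models.** On $\mathcal G_0$ or $\mathcal G_{xj}$, take unit edge coefficients and independent standard Gaussian noise. Let the intervention on $v$ draw from $\mathcal N(\delta_v,1)$, where the $\delta_v$ are linearly independent over $\mathbb Q$.

For $v\notin S$, let $F_v(S)$ be the set on the right of (4). The marginal of $X_v$ depends only on $F_v(S)$. Its mean is a combination of the $\delta_s$, $s\in F_v(S)$, with positive integer coefficients, so the marginal also determines $F_v(S)$. It differs from the marginal that $X_v$ has when $v\in S$.

In these graphs, $F_v(S)$ is exactly the argument of $\pi_v$ above. The Gaussian models thus have the same change sets as $M_0$ and $M_{xj}$. They are II faithful, and the bound carries over to them for any procedure that sees only change sets.

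### A.6 Proof of Theorem 5

We use the reachability models of Appendix A.4. By (4) and locality, they satisfy
$$\mathrm{CHG}(v\mid B)=\{v\}\cup\mathrm{DE}_{\mathcal G-B}(v).$$

**The graphs.** Put $N=(t+1)^{t^2+1}$. Let $W$ be the set of words of length $1,\dots,t$ over $\{1,\dots,N\}$. The *level* of a word is its length. A *block* consists of the $N$ words of one level that agree except in the last letter.

Make each block a complete DAG, ordered by the last letter. Add an edge to each word from each of its nonempty proper prefixes. Since $|W|\le2N^t\le n/2$, at least $n/2$ vertices remain, and we call them *roots*. Roots have no parents. An adversary will give each root at most $t$ children in each block.

Every such graph has $\kappa_{\max}\le2t-1\le\kappa$. Indeed, a path can enter the block of a word $w$ only from a proper prefix of $w$ or directly from a root. So the at most $t-1$ proper prefixes separate any non-adjacent word from $w$. To separate a non-adjacent root from $w$, add its at most $t$ children in that block.

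Probes of words reveal nothing about the edges leaving the roots. A probe of a root $x$ depends only on the children of $x$ and on the *trace* $B\cap W$. The adversary can therefore treat each root separately, repeating its answer whenever a trace is repeated.

**The adversary.** For a root $x$, the adversary keeps a set of *live* words of length $t$, initially all of them. A level is *open* until it has been selected $t$ times in step 2 below. A word is *free* if its level is open and it is a prefix, possibly improper, of a live word. The free words are exactly those whose edge from $x$ is undecided.

On a new trace $B$, the adversary proceeds as follows.

1. Classify each live word by the first open level at which its prefix lies outside $B$, with one extra class for words that have no such level. Keep only a largest class.
2. If this class corresponds to a level $\ell$, *select* $\ell$. In each level-$\ell$ block that contains a prefix of a kept word, declare the first such prefix a child of $x$. Discard the kept words that have one of these children as a prefix.
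3. Declare every other word that has ceased to be free a non-child.

We claim that each remaining free word $v$ either lies in $B$ or is reached from a declared child by a path avoiding $B$. Let $v$ be a prefix of the live word $w$. If the extra class was kept, or if the level of $v$ is less than $\ell$, then $v\in B$. Otherwise, the level-$\ell$ prefix of $w$ lies outside $B$. It has an edge from the new child in its block, which also lies outside $B$. This prefix equals $v$ or has an edge to $v$, which proves the claim.

Hence the answer to the probe does not depend on the undecided edges, and it stays correct under all later declarations.

**Survival.** Let $\mu_s$ be the fraction of the $N^t$ words of length $t$ that are live after $s$ distinct traces. Step 2 discards at most $N^{\ell-1}N^{t-\ell}=N^{t-1}$ words, so
$$\mu_{s+1}\ge\frac{\mu_s}{t+1}-\frac1N.$$
By induction, $\mu_s\ge(t+1)^{-s}-2/N$, which is positive for $s<t^2$.

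After fewer than $t^2$ traces, some level is also still open. So there is a free word, and its block contains at most $t-1$ children of $x$. Declare all other undecided edges absent, for every root. The graphs with and without the one remaining edge are both allowed, and they give the same answers. A correct algorithm must therefore probe every root with at least $t^2$ distinct traces.

**Counting.** Group the performed interventions by their trace on $W$. A probe of a root $x$ requires two members of one group that differ in exactly $x$. By Lemma 7, each group has more members than there are roots probed with its trace. The number of interventions is thus at least the number of probed pairs of a root and a trace, which is at least $(n/2)\,t^2\ge n\kappa^2/8$. ∎
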